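\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm b}}
\newcommand{\Prev}{\mathcal{P}_{\mathrm r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the critical reception probability of consensus systems\\ with a lossy broadcast input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus systems driven by a broadcast feedback signal which each agent receives only with probability $p$. The averaging matrices are balanced or reversible, have self-weights at least $\alpha$, and may depend on the past. The regulated output has slopes between $1$ and $\kappa$. For both classes of matrices we find a critical probability $p_c$ in closed form; for balanced matrices and $\alpha=1/2$ it is $((\kappa-1)/(\kappa+1))^2$. Above $p_c$, one gain gives almost sure convergence for any number of agents and every ergodic network in the class, however slowly it mixes. Below $p_c$, every gain up to $1/\kappa$ gives almost surely unbounded solutions on some large ergodic network which depends on past receptions. In that range no causal output feedback at the base station has a mean square performance bound that is independent of the number of agents.
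\end{abstract}

\section{Introduction}

This paper concerns the discrete-time system
\begin{equation}\label{eq:sys}
x(k+1)=P(k)x(k)+\mu\big(r-g(x(k))\big)\,b(k).
\end{equation}
The vector $x(k)\in\R^n$ holds the states of $n$ agents, and the row stochastic matrix $P(k)$ describes averaging between neighbours. A base station broadcasts the scalar $\mu(r-g(x(k)))$. We set $b_i(k)=1$ if agent $i$ receives it and $b_i(k)=0$ otherwise. The aim is to reach the point $y^*e$ at which $g(y^*e)=r$, where $e=[1\ \dots\ 1]^T$. Schemes of this kind have been proposed for cooperative regulation and for speed advice to vehicles \cite{knorn,its}.

For a perfect broadcast, $b(k)=e$, Liu, Wirth, Corless and Shorten \cite{lwcs} showed that \eqref{eq:sys} inherits global stability from a scalar Lur'e system, under mild conditions on $g$. Their gain is chosen without reference to the network, and the network need only be ergodic, with no bound on its mixing time. Both features rest on the fact that a common input leaves the differences $x_i-x_j$ unchanged.

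Packet loss destroys this structure. Averaging disturbs the output, the base station responds, and the response creates new disagreement because only some agents hear it. It is natural to expect that a small gain makes this loop harmless. We show that, for large networks, this is true above an explicit reception probability and false below it.

We assume that the slopes of $g$ lie in $[1,\kappa]$ and that $P_{ii}(k)\ge\alpha$. The matrices may depend on the past, and are either balanced (for example, doubly stochastic) or reversible (for example, symmetric). Put
\begin{equation}\label{eq:v}
s=\frac{1-p}{p},\qquad a=\frac{1-\alpha}{\alpha},\qquad
v=\begin{cases}
(\kappa-1)^2/(4\kappa)&\text{balanced},\\
(\kappa-1)^2/(\kappa+1)^2&\text{reversible, }\kappa\le3,\\
(\kappa-1)/8&\text{reversible, }\kappa\ge3.
\end{cases}
\end{equation}
Roughly speaking, removing one unit of squared disagreement can call for $av$ units of input energy, and each unit of input energy creates $s$ units of squared disagreement. The loop gain $asv$ is less than one precisely when $p$ exceeds
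\begin{equation}\label{eq:pc}
p_c=\frac{av}{1+av}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item If $p>p_c$, all gains below a bound depending only on $\alpha,\kappa,p$ give almost sure convergence, for every $n$ and every ergodic network in the class (Theorem~\ref{t:above}).
\item If $p<p_c$, every gain $\mu\le1/\kappa$ gives almost surely unbounded solutions on some ergodic network in the class. No other output feedback at the base station achieves a mean square bound independent of $n$ (Theorem~\ref{t:below}). The networks used here are large and depend on past receptions.
\item For doubly stochastic networks and any $p>0$, a gain of order $n^{-2}$ suffices (Theorem~\ref{t:fixed}). Thus $p_c$ marks the point at which the scheme ceases to be scalable.
\end{itemize}

\subsection{Comments on related literature}

\begin{itemize}
\item[(i)] \emph{Consensus with an input.} The closest works are \cite{lwcs}, which assumes a perfect broadcast, and \cite{knorn}, which lets the gain differ between agents but works with strongly connected graphs and sufficiently small gains. We know of no earlier result that combines broadcast losses with mere ergodicity.
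\item[(ii)] \emph{Optimisation over lossy links.} Yu et al.\ \cite{yu} prove convergence when averaged states are sent over unreliable links. They observe in experiments that errors accumulate when gradients are sent instead, which is the situation in \eqref{eq:sys}. The method of \cite{sop} tolerates message losses by using extra state variables and a bound on the number of consecutive losses.
\item[(iii)] \emph{Critical probabilities.} Thresholds of this type are classical for unstable linear plants \cite{sinopoli,elia}. Noise is also known to cause instability or poor scaling in linear networks \cite{wang,allegra,tegling}. Our convergence proof is a mean square small gain argument in the spirit of \cite{elia,wang}. Here, however, the open loop is stable, the output is nonlinear, and the worst case is taken over all sizes and switching rules.
\item[(iv)] \emph{Tools.} The instability proof uses the convex order and majorisation \cite{moa}. Section~\ref{s:fixed} uses a rank-weighted Lyapunov function, as in \cite{ht}, to obtain a quantitative form of an inequality studied in \cite{dkr}.
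\end{itemize}

\section{Notation, Conventions and Preliminary Results}

\subsection{Notation}

Fix $\alpha,p\in(0,1)$ and $\kappa>1$. Given a positive probability vector $\pi\in\R^n$, let
\[
\ip{x}{z}=\sum_i\pi_ix_iz_i,\quad \|x\|^2=\ip xx,\quad |x|_1=\sum_i\pi_i|x_i|,\quad \bar x=\ip ex,\quad x_\perp=x-\bar xe .
\]
The {\sf balanced} class $\Pb$ consists of the row stochastic matrices with $\pi^TP=\pi^T$ and $P_{ii}\ge\alpha$. The {\sf reversible} class $\Prev\subset\Pb$ is defined by $\pi_iP_{ij}=\pi_jP_{ji}$. We work in one of these classes, with the corresponding $v$ in \eqref{eq:v}.

We assume throughout that for all $x,x'$ there is $c\in[1,\kappa]^n$ with
\begin{equation}\label{eq:g}
g(x)-g(x')=\ip{c}{x-x'}.
\end{equation}
The lower bound $1$ is a normalisation, since $g$ and $\mu$ can be rescaled. There is then a unique $y^*$ with $g(y^*e)=r$. We write $y(k)=g(x(k))-r$, and in proofs we shift coordinates so that $y^*=r=0$.

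The initial state is deterministic, and $\F_k$ denotes the past at time $k$. The vector $b(k)\in\{0,1\}^n$ is $\F_{k+1}$-measurable and $\E[b(k)\mid\F_k]=pe$. Receptions are {\sf independent} if its entries are also conditionally independent. A {\sf network} is a sequence of $\F_k$-measurable matrices $P(k)$ in the chosen class. Let $\Phi(k,k_0)=P(k-1)\cdots P(k_0)$. The network is {\sf ergodic} if, almost surely, the differences between the rows of $\Phi(k,k_0)$ tend to zero for every $k_0$. This is strong ergodicity for all initial times in the terminology of \cite{lwcs}.

With $\xi(k)=b(k)/p-e$, system \eqref{eq:sys} is the case $u(k)=-\lambda y(k)$, $\lambda=\mu p$, of
\begin{equation}\label{eq:open}
x(k+1)=P(k)x(k)+u(k)\big(e+\xi(k)\big).
\end{equation}
Given $\F_k$, each $\xi_i(k)$ has mean $0$ and variance $s$. A {\sf controller} is any rule that computes $u(k)$ from $y(0),\dots,y(k)$ and $b(0),\dots,b(k-1)$. It may be nonlinear and time-varying, and it may be designed for the given $n$, $g$ and $x(0)$. The performance bound of interest is
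\begin{equation}\label{eq:bound}
\sup_k\E\|x(k)-y^*e\|^2+\sum_{k=0}^\infty\E\,y(k)^2\le C\,\|x(0)-y^*e\|^2 .
\end{equation}

\subsection{Facts about averaging}

Let $D_P(x)=\|x\|^2-\|Px\|^2$. For $P\in\Pb$ this is a nonnegative quadratic form, and $D_P(x)=D_P(x_\perp)$. In the three cases of \eqref{eq:v} define $\omega\le1$ to be $(\kappa+1)/(2\kappa)$, $2/(\kappa+1)$ and $1/2$, respectively.

\begin{lem}\label{l:key}
Let $P$ be in the chosen class, and let $\Delta=Px-x$ and $D=D_P(x)$. Then $\|\Delta\|^2\le aD$, and for all $c\in[1,\kappa]^n$ and $u\in\R$,
\begin{equation}\label{eq:key}
u^2-2\omega u\ip{c}{\Delta+ue}\le avD .
\end{equation}
\end{lem}

\begin{proof}
Write $P=\alpha I+(1-\alpha)Q$. Jensen's inequality gives $\|Qx\|\le\|x\|$, so the first claim follows from
\[
\|Px\|^2=\alpha\|x\|^2+(1-\alpha)\|Qx\|^2-\alpha(1-\alpha)\|Qx-x\|^2 .
\]
As \eqref{eq:key} is affine in $c$, we may take $c=e+(\kappa-1)z$ with $z\in\{0,1\}^n$. Put $f=\bar z$. Since $\bar\Delta=0$, we have $\ip z\Delta^2\le f(1-f)aD$. If $P\in\Prev$, then $P$ is self-adjoint with spectrum in $[2\alpha-1,1]$, and so also
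\[
\ip z\Delta^2\le\ip{z}{(I-P)z}\ip{x}{(I-P)x}\le(1-\alpha)f\,\frac{D}{2\alpha}.
\]
Thus $\ip z\Delta^2\le q(f)aD$, where $q(f)=f(1-f)$ for $\Pb$ and $q(f)=\frac12\min\{f,\frac12\}$ for $\Prev$. By Young's inequality the left side of \eqref{eq:key} is at most $avD+\varphi(f)u^2$, where
\[
\varphi(f)=1-2\omega\big(1+(\kappa-1)f\big)+\omega^2(\kappa-1)^2q(f)/v .
\]
For $\Pb$ we find $\varphi(f)=-(1-(\kappa+1)f)^2/\kappa$. For $\Prev$ and $f\le\frac12$ we find $\varphi(f)=(\kappa-3)(1-2f)/(\kappa+1)$ if $\kappa\le3$ and $\varphi(f)=0$ if $\kappa\ge3$, while $\varphi$ decreases for $f\ge\frac12$. Hence $\varphi\le0$.
\end{proof}

Along a solution put $\Delta(k)=(P(k)-I)x(k)$, $D(k)=D_{P(k)}(x(k))$ and $\nu(k)=u(k)\xi(k)$. Any adapted solution of
\begin{equation}\label{eq:zeta}
\zeta(k+1)=P(k)\zeta(k)+\nu(k)_\perp
\end{equation}
satisfies
\begin{equation}\label{eq:energy}
\E\big[\|\zeta(k+1)\|^2\mid\F_k\big]\le\|\zeta(k)\|^2-D_{P(k)}(\zeta(k))+s\,u(k)^2 .
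\end{equation}
One such solution is $x_\perp$. With $V_0=\|x(0)_\perp\|^2$ and $U_N=\sum_{k<N}\E u(k)^2$ we obtain
\begin{equation}\label{eq:balance}
\E\|x(N)_\perp\|^2+\sum_{k<N}\E D(k)\le V_0+sU_N .
\end{equation}

\section{Consensus under Lossy Feedback}

\subsection{Convergence above the Threshold}

For nonlinear $g$, the slopes met in one step may be correlated with the losses in that step. We therefore apply \eqref{eq:g} over blocks of steps, in which the losses partly cancel. In the next lemma sums run over $k\le j<k+B$, and
\[
\mathcal E=\sum\E\|x(j+1)-x(j)\|^2=\sum\E\big(\|\Delta(j)\|^2+(1+s)u(j)^2\big).
\]

\begin{lem}\label{l:block}
Consider \eqref{eq:sys} with $\lambda\kappa B\le1$. For $\theta\in\{0,1\}$ define $\rho_\theta$ by
\[
x(k+B)-x(k)=\sum\big(\theta\Delta(j)+u(j)e\big)+\rho_\theta .
\]
Then
\[
\omega\lambda\,\E\big(y(k+B)^2-y(k)^2\big)+\sum\E u(j)^2
\le\theta av\sum\E D(j)+3\lambda\kappa^2B\mathcal E+4\kappa\sqrt{\mathcal E\,\E\|\rho_\theta\|^2/B}.
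\]
\end{lem}

\begin{proof}
For $k\le j\le k+B$ we have $\E(y(j)-y(k))^2\le\kappa^2B\mathcal E$. Consequently
\[
B\,\E u(k)^2\le2\sum\E u(j)^2+2\lambda^2\kappa^2B^2\mathcal E\le4\mathcal E .
\]
By \eqref{eq:g} there is, for each outcome, a vector $c\in[1,\kappa]^n$ with
\[
\omega\lambda\big(y(k+B)^2-y(k)^2\big)=-2\omega u(k)\ip{c}{x(k+B)-x(k)}+\omega\lambda\big(y(k+B)-y(k)\big)^2 .
\]
The last term has mean at most $\lambda\kappa^2B\mathcal E$. In the first term, the contribution of $\rho_\theta$ is at most $2\kappa|u(k)|\,\|\rho_\theta\|$, which gives the square root. In the $j$th remaining summand replace $u(k)$ by $u(j)$. By the Cauchy--Schwarz inequality this costs at most $2\lambda\kappa^2B\mathcal E$ in total, in the mean. Now apply \eqref{eq:key} to each summand, with $P=I$ if $\theta=0$.
\end{proof}

\begin{thm}\label{t:above}
Let $p>p_c$. There is $\mu_0=\mu_0(\alpha,\kappa,p)>0$ such that, for $0<\mu\le\mu_0$, system \eqref{eq:sys} satisfies \eqref{eq:bound} with $C=C(\alpha,\kappa,p,\mu)$. This holds for all $n$, $\pi$ and $x(0)$, all $g$ satisfying \eqref{eq:g}, and every network. If the network is ergodic, then $x(k)\to y^*e$ almost surely and in mean square.

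If $g$ is affine, $\pi$ is uniform and receptions are independent, one may take $\mu_0=1/\kappa$.
\end{thm}

\begin{proof}
Take $\theta=1$ in Lemma~\ref{l:block}. Then $\rho_1=\sum\nu(j)$ is a sum of martingale differences, so $\E\|\rho_1\|^2\le\mathcal E$. Add over consecutive blocks, and use \eqref{eq:balance} and $\|\Delta\|^2\le aD$. For $N$ a multiple of $B$ this gives
\[
U_N\le\lambda y(0)^2+av(V_0+sU_N)+\eta\big(aV_0+(1+s+as)U_N\big),\qquad \eta=3\lambda\kappa^2B+4\kappa B^{-1/2}.
\]
Since $asv<1$, we can choose $B$ large and then $\mu_0$ small so that $asv+\eta(1+s+as)<1$. Each $U_N$ is finite, so $U_\infty\le C'\|x(0)\|^2$. This bounds the sum in \eqref{eq:bound}. The supremum is bounded by \eqref{eq:balance} and the estimate $|\bar x|\le|y|+\kappa\|x_\perp\|$, which follows from \eqref{eq:g}.

In the affine case let $c$ be the slope of $g$ and put $w=\ip{c}{\Delta(k)}$. Taking $u=-w/\bar c$ in \eqref{eq:key} gives $w^2\le\bar c^2avD(k)$. By convexity of the square,
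\[
\E[y(k+1)^2\mid\F_k]\le(1-\lambda\bar c)y(k)^2+\frac{w^2}{\lambda\bar c}+\frac{s\|c\|^2}{n}u(k)^2 .
\]
Here $\lambda s\|c\|^2/\bar c\le1-p$ for $\mu\le1/\kappa$, and $s$ in \eqref{eq:energy} improves to $(1-1/n)s$. Hence $\lambda y^2/\bar c+av\|x_\perp\|^2$ decreases in conditional mean by at least $\min\{p,1-asv\}\,u(k)^2$. Again $U_\infty\le C'\|x(0)\|^2$.

Now let the network be ergodic. By \eqref{eq:bound}, $y(k)\to0$ in both senses, so it remains to treat $x_\perp$. Write
\[
x(k)_\perp=\Phi(k,k_0)x(k_0)_\perp+\zeta(k),
\]
where $\zeta$ solves \eqref{eq:zeta} with $\zeta(k_0)=0$. The first term tends to zero almost surely, and its norm is at most $\|x(k_0)\|$. By \eqref{eq:energy},
\[
\|\zeta(k)\|^2+s\,\E\Big[\sum_{j\ge k}u(j)^2\,\Big|\,\F_k\Big]
\]
is a nonnegative supermartingale with mean at most $s(U_\infty-U_{k_0})$. This tends to zero as $k_0\to\infty$. Dominated convergence gives convergence in mean square, and the maximal inequality gives almost sure convergence.
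\end{proof}

\subsection{Instability below the Threshold}

In this subsection $p<p_c$, $\pi$ is uniform and receptions are independent. We build a network that drives the output slowly up and down while dissipating as little disagreement as possible. The input needed to follow this motion spreads the states out by more than averaging has drawn them together. The network then restores the original shape of the distribution of states, on a larger scale, and starts again.

There are two types of agent. A fraction $f$ is of type H and has $c_i=\kappa$. The others are of type L and have $c_i=1$. Let $g(x)=\ip cx$ and $r=0$. Put $f'=1-f$ for $\Pb$ and $f'=f$ for $\Prev$. Since $asv>1$, there is a rational $f\le\frac12$ with
\[
\bar c=1+f(\kappa-1)<2,\qquad as\,\frac{(\kappa-1)^2}{\bar c^2}\,\frac{ff'}{f+f'}>1 .
\]
Indeed, take $f$ near $1/(\kappa+1)$ for $\Pb$, and just below $\min\{\frac12,1/(\kappa-1)\}$ for $\Prev$.

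Let $Z$ be a random variable with atoms of mass $\varepsilon$ at each of $\pm1$ and $\pm(1-\varepsilon)$, and with density $\varrho=(1-4\varepsilon)/2$ on $(-1,1)$. We fix a rational $\varepsilon>0$ so small that
\begin{equation}\label{eq:super}
\varrho s w^2>\Lambda,\qquad\text{where}\quad
w=\frac{2(1-\varepsilon)(1-\alpha)(\kappa-1)}{\bar c},\quad
\Lambda=\frac{\alpha(1-\alpha)}{\varrho}\Big(\frac1f+\frac1{f'}\Big).
\end{equation}
Three more parameters are chosen in the following order: a large integer $T$, a small rational $h>0$, and a large integer $M$. Constants in $O(\cdot)$ may depend on $T$, but not on $h$ or $M$.

Write $F_X(t)=\E(X-t)^+$. For centred random variables, $X$ {\sf dominates} $X'$ if $F_X\ge F_{X'}$; this is the convex order. Distances between laws are $L^1$ Wasserstein distances. The {\sf gap} of a vector $x$ is the absolute difference between its two type means. Its {\sf margin} is the minimum of $F_X(t)-F_Z(t)$ over $|t|\le1$ and over both types, where $X$ has the centred empirical law of $x$ on that type. Both quantities are Lipschitz with respect to $|\cdot|_1$, uniformly in $n$.

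The first step is a deterministic schedule for a fleet without input.

\begin{lem}\label{l:template}
There are $n_0$ agents, a fraction $f$ of type H, a vector $z\in[-1,1]^{n_0}$ and matrices $Q_0,\dots,Q_{2T}$ in the class, such that the vectors $z(k)=Q_{k-1}\cdots Q_0z$ satisfy the following.
\begin{itemize}
\item[(a)] On each type the law of $z$ is centred, is dominated by $Z$, is within $h^3$ of the law of $Z$, and has mass $\varepsilon$ at each of $\pm1$.
\item[(b)] $|Q_kz-z|_1=O(h)$ for every $k$.
\item[(c)] $\ip{c}{z(k+1)-z(k)}=\pm\bar cwh+O(h^3)$, with the upper sign for $k<T$ and the lower sign for $T\le k<2T$.
\item[(d)] On each type the law of $z(2T+1)$ is within $O(h^3)$ of that of a centred variable $Y$ with $F_Y\ge F_Z-\Lambda Th^2$. The law of $Y$ has density at least $\varrho$ on $(-1,1)$ and atoms of mass at least $\varepsilon/2$ at $\pm1$.
\end{itemize}
\end{lem}

\begin{proof}
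We begin with a continuum of agents of total mass one, whose values have the law of $Z$ on each type. Some agents with values in $[-1+\varepsilon,1-\varepsilon]$ are placed on a circle, with length measuring mass. One arc holds all such agents of type H, in increasing order. The other holds a proportion $f'/(1-f)$ of those of type L, taken equally from all values, in decreasing order. The remaining agents are idle. The value $A(\theta)$ at position $\theta$ is a trapezoidal function. It has slopes $1/(f\varrho)$ and $-1/(f'\varrho)$, and is constant near the two junctions of the arcs.

For $k<2T$ let $Q_k=\alpha I+(1-\alpha)\Pi_k$. We choose $\Pi_k$ so that the profile after $k$ steps has the form $\E A(\theta+\tau_k)$ for a random variable $\tau_k=O(h)$. For $\Pb$ take the rotation $(\Pi_kx)(\theta)=x(\theta\pm h)$, with signs as in (c). It replaces $\tau_k$ by $\tau_k\pm h$. For $\Prev$ we have $f'=f$, so $A$ is even about a junction, which we take as the origin. Here take the reflection
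\[
(\Pi_kx)(\theta)=x(-\theta-2\E\tau_k\mp h).
\]
It is symmetric and replaces $\tau_k$ by $2\E\tau_k-\tau_k\pm h$. In both cases (b) holds, and $Q_k$ adds $\pm(1-\alpha)h$ to the mean of $\tau_k$ and $\alpha(1-\alpha)h^2$ to its variance.

A shift by $\tau$ adds $2(1-\varepsilon)\tau$ to the integral of $A$ over the H arc and subtracts the same amount on the L arc. This proves (c). It also shows that both type means are zero after $2T$ steps, as $\E\tau_{2T}=0$.

For $|t|<1-\varepsilon$, let $(\theta_t,\theta_1]$ be the part of the H arc on which $A>t$. Then
\[
\int_{\theta_t}^{\theta_1}\big(A(\theta+\tau)-A(\theta)\big)\,d\theta\ge\tau\big(A(\theta_1)-A(\theta_t)\big)-\frac{\tau^2}{2f\varrho}.
\]
Taking expectations with $\tau=\tau_{2T}$, we see that the integral of $(x-t)^+$ over type H has fallen by at most $\Lambda_H=T\alpha(1-\alpha)h^2/(f\varrho)$. For $|t|\ge1-\varepsilon$ it is unchanged. For type L the same holds with $\Lambda_L=\Lambda_Hf/f'$, and $\Lambda_H+\Lambda_L=\Lambda Th^2$. On each arc the new profile is monotone, has the same range as before and is no steeper. Hence the density of values is still at least $\varrho$.

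The last step shares the loss between the types in proportion to their masses. Match a mass $f\varepsilon/2$ of H agents that still have the value $1-\varepsilon$ with L agents of value $1$, and do the same for the opposite values. Let the pairs average with a weight $O(h^2)$, chosen so that type H gains
\[
\phi=\Lambda_H-f(\Lambda_H+\Lambda_L)\ge0
\]
at the top and loses $\phi$ at the bottom. The type means are unchanged. The integral of $(x-t)^+$ over H rises by $\phi$ for $|t|\le1-\varepsilon$, and does not fall for other $t$. The integral over L falls by at most $\phi$. The total losses are thus at most $f\Lambda Th^2$ and $(1-f)\Lambda Th^2$, which gives (d).

Finally, $h$ and all masses are rational. Cut the population into $n_0$ compatible cells of equal mass, replace values by their cell means, and round $2\E\tau_k$ to a multiple of $1/n_0$. Each $\Pi_k$ becomes a permutation matrix, which is symmetric in the case of $\Prev$. All errors tend to zero as $n_0\to\infty$, and the domination in (a) is Jensen's inequality.
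\end{proof}

\begin{lem}\label{l:order}
\begin{itemize}
\item[(a)] Let $Y$ be as in Lemma~\ref{l:template}(d), and let $S$ be independent of $Y$ and centred, with $|S|\le\varepsilon$. Then $F_{Y+S}(t)\ge F_Y(t)+\frac12\varrho\,\E S^2$ for $|t|\le1$.
\item[(b)] Let $X$ be centred and $0\le\eta<1$. If $F_X\ge F_Z+2\eta$ on $[-1,1]$, then $X$ dominates $(1+\eta)Z$. If $F_X\ge F_Z-\varepsilon\eta$ on $[-1,1]$, then $X$ dominates $(1-\eta)Z$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $F_{Y+S}(t)-F_Y(t)=\E\psi(t-Y)$, where $\psi(t)=F_S(t)-(-t)^+$. The function $\psi$ is nonnegative, unimodal with peak at $0$, and supported in $[-\varepsilon,\varepsilon]$. Its integral is $\frac12\E S^2$. For $|t|\le1$ it follows that
\[
\varrho\int_1^\infty\psi(t-t')\,dt'\le\frac\varepsilon2\,\psi(t-1),
\]
and similarly at $-1$. So the two atoms make up for the density missing outside $(-1,1)$.

(b) For $|t|\ge R$, the inequality $F_X(t)\ge F_{RZ}(t)=(-t)^+$ always holds. In the first case, $F_X-F_Z$ is $1$-Lipschitz and hence at least $\eta$ for $|t|\le1+\eta$, while $F_{(1+\eta)Z}\le F_Z+\eta$. In the second case, use $\partial_RF_{RZ}(t)=\E[Z\,1_{RZ>t}]\ge\varepsilon$ for $|t|<R$.
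\end{proof}

Now take $n=Mn_0$ and $\delta=M^{-1/4}$. We regard the $n_0$ agents of Lemma~\ref{l:template} as {\sf roles}. If each role is given to $M$ agents of the right type, then $z$ and $z(k)$ become vectors in $\R^n$. A state $x$ is {\sf ready with size $R$} if $|x_\perp-Rz|_1\le\delta R$ for some such assignment.

We use the following classical fact \cite[Lemma 2.B.1]{moa}. Suppose two vectors of equal length are sorted in the same order, and the empirical law of the first dominates that of the second. Then finitely many transfers turn the first into the second, each going from a larger to a smaller entry without reversing their order. Every such transfer can be approximated arbitrarily well by repeated symmetric averaging of the pair, with weights at most $1-\alpha$.

The network runs in {\sf rounds}. A round starts in a ready state of size $R$, and we count time from its start. Put $C_0=(\Lambda+1)/\varepsilon$.
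\begin{enumerate}
\item At each time $k=0,\dots,2T$, group the agents by their reception record $b_i(0),\dots,b_i(k-1)$. In each group form as many teams as possible, a team having one agent of each role. Apply $Q_k$ to every team. The other agents are idle.
\item Apply $(1-\eta)I+\eta ee^T/n$ with $\eta=h^3R/(R+|x_\perp|_1)$.
\item Apply a matrix that makes the two type means equal, as described below. Then apply $I$ until the loop is {\sf quiet}. This means that, if $I$ were used forever, $\E[\sum_{j\ge k}y(j)^2\mid\F_k]$ would be at most $\delta^4R^2$. Repeat this stage while the gap exceeds $\delta R/8$.
\item Let $R'$ be the largest of $(1+h^2)R$, $(1-C_0Th^2)R$ and $R/2$ for which the centred law of $x$ dominates $R'Z$ on both types. Reassign the roles by rank. Apply pairwise averaging steps within the types which, without input, would bring $x$ to within $\delta R/8$ in $|\cdot|_1$ of $R'z$ plus its type means.
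\end{enumerate}
If an instruction cannot be carried out, or the final state is not ready with size $R'$, the network uses $I$ from then on.

For Stage 3, fix at the start of the round a matching of the $f\varepsilon n$ agents of type H with $z_i=1$ to agents of type L with $z_j=-1$. If H has the larger mean, the matched pairs with $x_i>x_j$ average with a common weight. Otherwise we use a second matching with the signs reversed. This moves $x$ by at most the gap in $|\cdot|_1$. It is possible whenever the gap is at most $(1-\alpha)\varepsilon R$ and the mean difference across the matching is at least $R$.

A round is {\sf tracked} if $|y(k)|\le T^{3/4}hR$ for $0\le k\le2T$.

\begin{lem}\label{l:round}
Let $T$ be large and $h$ small, and consider a round under any controller. Suppose that $\E\sum_{k\ge0}y(k)^2/R^2\le K$ when $I$ is used at all times after the first step of Stage 3. Then, outside an event of probability $o(1)$, the round ends in a ready state with $R'\ge(1-C_0Th^2)R$, and $R'=(1+h^2)R$ if the round is tracked. Here $o(1)\to0$ as $M\to\infty$, uniformly over controllers and starting states for given $K$.
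\end{lem}

\begin{proof}
Scale so that $R=1$. We also write $o(1)$ for quantities tending to zero in probability with the same uniformity. By \eqref{eq:open},
\begin{equation}\label{eq:u}
\bar c\,u(k)=\E[y(k+1)\mid\F_k]-y(k)-\ip{c}{\Delta(k)}.
\end{equation}
In the first $2T+3$ steps $|\Delta(k)|_1=O(1+\sum_{j<k}|u(j)|)$, and in the wait that follows $\Delta=0$. Hence the input energy up to the end of the first wait has mean $O(1+K)$. That wait ends almost surely, because the conditional expectation defining it is a nonnegative supermartingale whose mean tends to zero.

In Stage 1 the members of a team share their reception record, so $P(k)\xi(j)=\xi(j)$ for $j<k$. Therefore
\begin{equation}\label{eq:split}
x(k)=\Phi(k,0)x(0)+\sum_{j<k}u(j)\big(e+\xi(j)\big),\qquad k\le2T+1 .
\end{equation}
By the law of large numbers, the empirical joint law of role and reception record tends to the product law. In particular, the fraction of idle agents is $o(1)$. Since doubly stochastic matrices do not increase $|\cdot|_1$, we get $|\Phi(k,0)x(0)_\perp-z(k)|_1=o(1)$.

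It follows that on each type, after a translation common to both, the law of $x(2T+1)$ is within $O(h^3)+o(1)$ of that of
\[
Y+\sum_{j\le2T}u(j)\xi_j' .
\]
Here the $u(j)$ are treated as constants, and the $\xi'_j$ are copies of $\xi_1(0)$, independent of each other and of $Y$. So the gap is $O(h^3)+o(1)$. By Jensen's inequality the margin is at least $-\Lambda Th^2-O(h^3)-o(1)$.

From \eqref{eq:split} and Lemma~\ref{l:template}(c) we also have
\begin{equation}\label{eq:ramp}
y(k+1)-y(k)=\bar c\,\big(u(k)\pm wh\big)+O(h^3)+o(1),\qquad k<2T .
\end{equation}
Suppose the round is tracked. Outside an event of probability $o(1)$, these inputs are then $O(h)$, and their sum over each half of the range has modulus at least $(Tw-3T^{3/4})h$. For $S=\sum_{j<2T}u(j)\xi'_j$, the Cauchy--Schwarz inequality and \eqref{eq:super} give
\[
\tfrac12\varrho\,\E S^2\ge\varrho s\,(w-3T^{-1/4})^2\,Th^2\ge(\Lambda T+3)h^2
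\]
when $T$ is large. By Lemma~\ref{l:order}(a), and Jensen's inequality for the term $j=2T$, the margin is at least $3h^2-O(h^3)-o(1)$.

Stage 2 moves $x$ by at most $h^3$, apart from its input. By Lemma~\ref{l:template}(b) and the law of large numbers, the mean difference across each matching is then $2+O(h)+o(1)$. So the means can be made equal, and this moves $x$ by $O(h^3)+o(1)$.

Consider the inputs during Stage 2 and the first pass through Stage 3. Their components $u(k)e$ affect neither gap nor margin. For fixed $t$, adding $u(k)\xi(k)$ changes the average of $(x_i-t)^+$ over a type by an amount with nonnegative conditional mean and conditional variance at most $su(k)^2/(fn)$. It changes the type means by martingale differences with the same variance bound. As the input energy is bounded in the mean, these martingale terms add up to order $M^{-1/2}$ in probability. Hence the gap after the first pass is at most $\delta/8$ with probability $1-o(1)$. Using a finite grid of values of $t$, we see that the margin has lost only $O(h^3)+o(1)$.

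At the start of Stage 4 the margin is therefore at least $-(\Lambda T+1)h^2$, and at least $2h^2$ in a tracked round. Lemma~\ref{l:order}(b) gives the stated values of $R'$.

Averaging within types does not change $y$. During Stage 4 the controller thus produces the same inputs as it would under $I$. By quietness and \eqref{eq:u} their expected energy is at most $4\delta^4$. By \eqref{eq:energy}, with probability $1-o(1)$ they perturb $x_\perp$ by at most $\delta/4$. The total error is at most $\delta/2\le\delta R'$, so the final state is ready.
\end{proof}

\begin{thm}\label{t:below}
Let $p<p_c$, with uniform $\pi$ and independent receptions.
\begin{itemize}
\item[(i)] For every $\mu\in(0,1/\kappa]$ there are $n$ and a linear $g$ satisfying \eqref{eq:g} with the following property. Every neighbourhood of $y^*e$ contains an initial state from which, on some ergodic network, the solution of \eqref{eq:sys} is almost surely unbounded.
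\item[(ii)] For every $C$ there are $n$, a linear $g$ satisfying \eqref{eq:g}, and $x(0)$ such that every controller for \eqref{eq:open} violates \eqref{eq:bound} on some ergodic network.
\end{itemize}
\end{thm}

\begin{proof}
(i) Start at a positive multiple of $z$, so that $y(0)=0$, and run rounds forever. We first show that, for large $M$, a round starting with $|y|\le\delta R$ almost surely ends in a ready state with $|y|\le\delta R'$.

Scale so that $R=1$, and let $\delta\le h$. Then $|x-z|_1=O(h)$ at the start. This persists through Stages 1 and 2, by Lemma~\ref{l:template}(b) and the identity $y=\ip{c}{x-z}$. During a wait, and during Stage 4,
\[
y(k+1)=\big(1-\mu\ip{c}{b(k)}\big)y(k),\qquad 0\le\mu\ip{c}{b(k)}\le1 .
\]
So $y$ keeps its sign and decays geometrically in mean square. The input vectors all have one sign, and their norms $|\cdot|_1$ add up to at most the initial value of $|y|$.

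Consider a pass through Stage 3 that begins with mean $m$ and output $y$. The gap is a constant multiple of $|y-\bar cm|$. After the equalising step the mean is $m+O(|y|)$ and the output is $\bar cm+O(|y|)$. Let $-d$ be the sum of the input vectors during the wait. Then
\[
\ip cd=\bar cm+O(|y|+\delta^2),
\]
and $\bar d$ lies between $\ip cd/\kappa$ and $\ip cd$. Thus the pass moves $x$ by $O(|m|+|y|+\delta^2)$, and the new mean has modulus at most
\[
q|m|+O(|y|+\delta^2),\qquad q=\max\{\bar c-1,\ 1-\bar c/\kappa\}<1 .
\]
From the second pass on $|y|\le\delta^2$, and a gap above $\delta/8$ forces $|m|$ to be at least a constant times $\delta$. For large $M$, therefore, $|m|$ decreases geometrically until the stage ends, and $|x-z|_1=O(h)$ throughout. In particular, every equalising step is possible, and the final margin is at least $-O(h)$. By Lemma~\ref{l:order}(b), Stage 4 can be carried out. Its inputs add up to at most $\delta^2$, which proves the claim.

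These estimates also verify the hypothesis of Lemma~\ref{l:round}, conditionally on the past and with a fixed $K$. Putting $u=-\lambda y$ in \eqref{eq:ramp} shows that, with probability $1-o(1)$, we have $|y(k)|\le2wh/\lambda$ for $k\le2T$. The round is then tracked, provided $T^{3/4}\ge2w/\lambda$.

Each round thus changes $\log R$ by an amount in $[-\log2,\log(1+h^2)]$, and the upper value has conditional probability $1-o(1)$. For large $M$ the conditional mean is bounded below by a positive constant. The strong law for bounded martingale differences gives $R\to\infty$ almost surely. At ready times $|x_\perp|_1\ge(2\varepsilon-\delta)R$, so the solution is unbounded. The network is ergodic, because the matrix in Stage 2 of every round contracts $\max_ix_i-\min_ix_i$ by a factor of at most $1-h^3/3$.

(ii) Let $x(0)=z$, and suppose that a controller satisfies \eqref{eq:bound} on all ergodic networks. It then does so on all networks, since every finite initial segment has an ergodic continuation. Choose $T\ge(16CC_0)^2$. Run $J$ rounds, where $J$ is fixed after $h$ and before $M$, and use $I$ afterwards.

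As $\|z\|\le1$ and all sizes are at least $2^{-J}$, Lemma~\ref{l:round} applies to each round in turn, with $K$ independent of $M$ and of the controller. By Markov's inequality, $\sum_ky(k)^2\le2C$ with probability at least $\frac12$. For large $M$ there is therefore an event of probability at least $\frac14$ on which this inequality and the conclusions of the lemma for all $J$ rounds hold.

Work on this event. While $R\ge\frac12$, each untracked round contributes at least $T^{3/2}h^2/4$ to $\sum_ky(k)^2$. There are thus at most $J_0=8C/(T^{3/2}h^2)$ such rounds, and together they multiply $R$ by at least
\[
1-J_0C_0Th^2=1-8CC_0T^{-1/2}\ge\tfrac12 .
\]
By induction $R\ge\frac12$ throughout, and the final size is at least $R_J=\frac12(1+h^2)^{J-J_0}$. Under $I$ the process $\|x_\perp\|^2$ is a submartingale. For $\delta\le\varepsilon$ we conclude that
\[
\sup_k\E\|x(k)\|^2\ge\tfrac14\varepsilon^2R_J^2 .
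\]
This exceeds $C$ when $J$ is large, a contradiction.
\end{proof}

\subsection{Networks of Fixed Size}\label{s:fixed}

We now show that the number of agents in Theorem~\ref{t:below}(i) must grow as the gain is reduced.

\begin{lem}\label{l:K}
Let $\pi$ be uniform, let $\alpha\le\frac12$, and let $\Phi$ be a finite product of matrices from $\Pb$. Then $\|\Phi x-x\|^2\le an^2D_\Phi(x)$.
\end{lem}

\begin{proof}
Write $x=t_0e+\sum_{l=1}^{n-1}t_lz_l$, where $t_1,\dots,t_{n-1}\ge0$ and the $z_l$ are indicator vectors of nested sets. The function $W(x)=\sum_{i<j}|x_i-x_j|$ is additive over this decomposition. We claim that, for $P\in\Pb$,
\begin{equation}\label{eq:gini}
\sum_i|(Px-x)_i|+aW(Px)\le aW(x).
\end{equation}
The left side is sublinear in $x$ and convex in $P$. By Birkhoff's theorem it suffices to take an indicator vector $x$ and $P=\alpha I+(1-\alpha)\Pi$ with $\Pi$ a permutation. If $\Pi$ moves $j$ ones out of the support of $x$, the sum in \eqref{eq:gini} is $2(1-\alpha)j$, while $W(Px)=W(x)-2\alpha j^2$. This proves the claim.

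For an indicator vector $z$ and $q=\Phi z$, adding \eqref{eq:gini} along the product gives
\[
\sum_i(q_i-z_i)^2\le a\big(W(z)-W(q)\big)=a\sum_{i,j}\big(\min\{q_i,q_j\}-q_iq_j\big)\le an\sum_iq_i(1-q_i).
\]
That is, $\|\Phi z-z\|^2\le anD_\Phi(z)$. Now $D_\Phi(x)$ is the average over $i$ of the variance of $x$ under the $i$th row of $\Phi$. Nested indicators are nonnegatively correlated, so $D_\Phi(x)\ge\sum_lt_l^2D_\Phi(z_l)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{thm}\label{t:fixed}
Let $\pi$ be uniform and let $p\in(0,1)$ be arbitrary. There is $\mu_1=\mu_1(\alpha,\kappa,p)>0$ such that, for $0<\mu\le\mu_1/n^2$, system \eqref{eq:sys} satisfies \eqref{eq:bound} on every network, with $C=C(\alpha,\kappa,p,\mu)$. On ergodic networks $x(k)\to y^*e$ almost surely and in mean square.
\end{thm}

\begin{proof}
Decreasing $\alpha$ enlarges the class, so assume $\alpha\le\frac12$. On a block $k\le j<k+B$ write $x(j)_\perp=\Phi(j,k)x(k)_\perp+\zeta(j)$, and put $\mathcal I=s\sum\E u(j)^2$. By \eqref{eq:energy},
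\[
\E\|\zeta(k+B)\|^2+\sum\E D_{P(j)}(\zeta(j))\le\mathcal I .
\]
Hence, for $\Phi=\Phi(k+B,k)$,
\[
\E D_\Phi(x(k))=\sum\E D_{P(j)}\big(x(j)-\zeta(j)\big)\le2\sum\E D(j)+2\mathcal I .
\]
In Lemma~\ref{l:block} we have $\rho_0=(\Phi-I)x(k)+\zeta(k+B)+\sum\bar\nu(j)e$. Lemma~\ref{l:K} now gives
\[
\E\|\rho_0\|^2\le7an^2\Big(\sum\E D(j)+\mathcal I\Big).
\]
Apply Lemma~\ref{l:block} with $\theta=0$, add over blocks and use \eqref{eq:balance}. The result is
\[
U_N\le\lambda y(0)^2+C'\big(\lambda B+nB^{-1/2}\big)(V_0+U_N),
\]
with $C'=C'(\alpha,\kappa,p)$. Take $B$ to be a large multiple of $n^2$, and $\lambda$ at most a small multiple of $1/B$. This bounds $U_\infty$, and the proof ends as that of Theorem~\ref{t:above}.
\end{proof}

\section{Optimised Consensus for a Speed Advisory System with Losses}

In the application of \cite{its,lwcs}, $x_i$ is the speed recommended to vehicle $i$ and $f_i$ is its private emission cost. The difference quotients of $f_i'$ lie in an interval $[d^{(i)}_{\min},d^{(i)}_{\max}]$ with $d^{(i)}_{\min}>0$. The fleet seeks the minimiser $y^*$ of $\sum_if_i$. With broadcast losses, the update is
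\begin{equation}\label{eq:sas}
x_i(k+1)=x_i(k)+\sum_{j\in N_k^i}\eta_j\big(x_j(k)-x_i(k)\big)-\gamma\,b_i(k)\sum_{j=1}^nf_j'(x_j(k)),
\end{equation}
where $\eta_j>0$ and $N_k^i$ is the set of neighbours of vehicle $i$. Neighbourhoods depend on positions, and positions depend on earlier advice. It is therefore important that our networks may depend on the past.

Put $\pi_i=\eta_i/\sum_j\eta_j$ and $m=\min_id^{(i)}_{\min}/\pi_i$, and choose $\kappa>1$ with $d^{(i)}_{\max}\le\kappa m\pi_i$ for all $i$.

\begin{cor}
Suppose that the neighbour relation is symmetric and $\F_k$-measurable, and that $\sum_{j\in N_k^i}\eta_j\le1-\alpha$. Suppose also that the links which occur infinitely often almost surely form a connected graph. If $p$ exceeds the reversible value of $p_c$ and $0<\gamma\le\mu_0/m$, then all speeds in \eqref{eq:sas} converge to $y^*$ almost surely.
\end{cor}

\begin{proof}
The matrices lie in $\Prev$, and $g(x)=\sum_if_i'(x_i)/m$ satisfies \eqref{eq:g}. Their diagonals are positive, their zero patterns are symmetric, and their positive entries are bounded below. Such a sequence is ergodic when the links occurring infinitely often form a connected graph \cite{bhot}. Apply Theorem~\ref{t:above} with $r=0$.
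\end{proof}

For equal weights, $\kappa$ can be taken as the ratio of the largest to the smallest curvature. With $\alpha=\frac12$, the ratios $\kappa=2,3,9$ give $p_c=0.1,\,0.2,\,0.5$. Raising $\alpha$ to $0.9$ lowers the last value to $0.1$. In general, any $p>0$ can be tolerated by reducing the averaging weights until $asv<1$. For a poor broadcast channel this remedy works at every fleet size, whereas Theorem~\ref{t:below} shows that a fixed reduction of the feedback gain does not work over the whole class.

\begin{rem}
The scope of the results is limited in the following ways.
\begin{itemize}
\item[(i)] The threshold is sharp over the full classes $\Pb$ and $\Prev$. For networks fixed in advance, or for the particular weights in \eqref{eq:sas}, we prove only that $p>p_c$ is sufficient.
\item[(ii)] Theorem~\ref{t:below}(ii) allows any controller at the base station, but keeps the agents' update \eqref{eq:open}. It does not cover protocols in which agents store extra variables to recover missed inputs.
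\item[(iii)] We make no claim about a gain independent of $n$ at $p=p_c$, or about losses that are correlated in time.
\end{itemize}
\end{rem}

\section{Conclusion}

With a perfect broadcast, consensus under feedback needs only ergodicity and a gain that ignores the network. For balanced and for reversible networks that may depend on the past, we have shown that both properties survive random losses when $p>p_c$, with $p_c$ given by \eqref{eq:v} and \eqref{eq:pc}. When $p<p_c$, no output feedback at the base station gives the bound \eqref{eq:bound} uniformly in the number of agents. The best gain as a function of $n$ in that range remains to be determined.

\end{document}
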